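# Bayesian coresets for every weighting measure at once: Sharp size bounds in Fisher distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hilbert coreset is a sparse reweighting of the data whose posterior is close to the exact one in the $(p,\nu)$-Fisher distance. Its Wasserstein guarantee depends on how well the weighting measure $\nu$ matches the unknown posterior. We ask whether one coreset can be accurate for every $\nu$ on a given ball, and what this costs. We assume only that each log-likelihood term is concave and that their sum has a Lipschitz gradient. The answer does not depend on the number of observations. In dimension $d$, and up to logarithmic factors, relative error $\varepsilon$ requires $d/\varepsilon^2$ points for one weighting measure and $\min(d/\varepsilon^4,\,d^{3/2}/\varepsilon^2)$ points for all of them. The upper and lower bounds match whenever $1/\varepsilon$ is polynomial in $d$. The second rate extends spectral sparsification from quadratic forms to arbitrary convex functions, and shows that the exponents change. It yields coresets whose Wasserstein guarantee involves no density ratio and holds simultaneously over priors. We also show that for a single well-conditioned posterior, order $d^2/\delta^2$ points are sufficient and in general necessary for standardized Wasserstein error $\delta$.

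## 1. Introduction

Bayesian computation with a large dataset is expensive mainly because every evaluation of the likelihood touches every observation. Coreset methods reduce this cost by running inference on a small weighted subset of the data (Huggins et al., 2016; Campbell & Broderick, 2018, 2019; Chen et al., 2022; Naik et al., 2022). The resulting means and uncertainties are only useful if the error of the substitution can be controlled. Huggins et al. (2018) provide such control through the $(p,\nu)$-Fisher distance, the $L^p(\nu)$ norm of the difference between two log-density gradients. For a Hilbert coreset of size $K$ with an $\alpha$-strongly log-concave posterior, their Proposition 6.3 bounds the $p$-Wasserstein error by $\alpha^{-1}CB_p\beta^K$.

Two features of this bound limit its use. The constants $C$ and $\beta<1$ depend on the data, so the bound does not say how large a coreset must be. Moreover, $B_p$ measures the mismatch between $\nu$ and the exact posterior, and it can be very large: for the posterior $N(0,I_d)$ and $\nu=N(0,2I_d)$, we have $B_2=2^{d/4}$. It is therefore natural to ask whether $\nu$ has to be chosen at all. Is there a small coreset that is accurate for every weighting measure at once?

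We show that there is, and we determine its worst-case size up to logarithmic factors. We first treat a single $\nu$, for which about $d/\varepsilon^2$ points give relative error $\varepsilon$. We then show that serving all $\nu$ multiplies the size by $\min(\varepsilon^{-2},d^{1/2})$, and that this factor cannot be avoided. Finally, we derive Wasserstein guarantees, both uniformly over priors and for one fixed posterior.

The closest results on Bayesian coresets give sizes that are logarithmic or polylogarithmic in the number of observations $n$. They hold with high probability, under exponential family structure or alignment conditions on the log-likelihood terms (Chen et al., 2022; Naik et al., 2022; Campbell, 2024). Our bounds require concavity, but they hold for every dataset and do not involve $n$.

For quadratic log-likelihoods, our question reduces to spectral sparsification, where $O(d/\varepsilon^2)$ terms suffice (Batson et al., 2012; de Carli Silva et al., 2016). Lau et al. (2025) and Friedland (2026) allow additional linear constraints. Jambulapati et al. (2023, 2024) sparsify sums of norms and generalized linear losses. They approximate function values, and they impose symmetry and growth conditions on each term. Siegel (2023) obtains uniform bounds on derivatives for sums of ReLU ridge functions, with constants depending on the dimension. We approximate gradients uniformly, allow arbitrary convex terms, and identify the dependence on the dimension.

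## 2. Preliminaries

Let $\theta\in\mathbb R^d$ be the parameter, $\Pi_0$ the prior, and $\mathcal L=\sum_{j=1}^n\mathcal L_j$ the log-likelihood. For weights $w\in[0,\infty)^n$, write $\mathcal L_w=\sum_jw_j\mathcal L_j$, and let $\|w\|_0$ be the number of nonzero weights. The exact and coreset posteriors are $\Pi\propto e^{\mathcal L}\Pi_0$ and $\Pi_w\propto e^{\mathcal L_w}\Pi_0$. We write $|\cdot|$ for the Euclidean norm, $\mathcal W_p$ for the $p$-Wasserstein distance, and $d_{\rm TV}$ for the total variation distance. The prior cancels from the $(p,\nu)$-Fisher distance:
$$
d_{p,\nu}(\Pi_w,\Pi)=\Big\{\int|\nabla\mathcal L_w-\nabla\mathcal L|^p\,d\nu\Big\}^{1/p}.
$$

**Definition 2.1.** A model is *$L$-regular* if every $\mathcal L_j$ is concave and twice continuously differentiable on $\mathbb R^d$, and $-\nabla^2\mathcal L\preceq LI_d$ everywhere.

The bound concerns only the sum. The individual terms may have any shape and very different sizes. For example, logistic regression with design matrix $X$ is $L$-regular with $L=\|X\|_{\rm op}^2/4$.

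Fix a ball $\Theta=\{\theta:|\theta-\theta_0|\le R\}$. On $\Theta$, the gradient $\nabla\mathcal L$ differs from $\nabla\mathcal L(\theta_0)$ by at most $LR$, so we measure errors in this unit.

**Definition 2.2.** Let $K_{\rm one}(d,\varepsilon)$ be the least $K$ with the following property: for every $L$-regular model, with any $n$, and every probability measure $\nu$ on $\Theta$, some $w$ with $\|w\|_0\le K$ satisfies
$$
d_{2,\nu}(\Pi_w,\Pi)\le\varepsilon LR. \tag{1}
$$
Define $K_{\rm all}(d,\varepsilon)$ in the same way, except that a single $w$ must satisfy (1) for all such $\nu$.

By rescaling, neither quantity depends on $L$, $R$ or $\theta_0$. The exponent 2 plays no role in $K_{\rm all}$, because
$$
\sup_\nu d_{p,\nu}(\Pi_w,\Pi)=\max_{\theta\in\Theta}|\nabla\mathcal L_w(\theta)-\nabla\mathcal L(\theta)|\qquad(1\le p<\infty). \tag{2}
$$
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Constants such as $c_A$ depend only on their subscript.

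## 3. Coresets for one weighting measure

We begin with the problem that Hilbert coreset algorithms are designed to solve.

**Theorem 3.1.** (A) For $0<\varepsilon\le1/2$,
$$
K_{\rm one}(d,\varepsilon)\le C\,d\log(2d)/\varepsilon^2 .
$$
(B) For every $A>0$ and $d^{-A}\le\varepsilon\le1/2$, we have $K_{\rm one}(d,\varepsilon)\ge c_A\,d/\varepsilon^2$.

Part (A) rests on a consequence of convexity. A convex function that is steep anywhere in a ball is large on a half-space, so a Gaussian average detects it. The Gaussian averages of the terms add up to that of the total, which $L$ controls.

Part (B) shows that the geometric rate $C\beta^K$ says little about the worst case. For coreset sizes polynomial in $d$, even optimal weights can have relative error of order $(d/K)^{1/2}$.

## 4. Coresets for all weighting measures

Our main result removes the dependence on $\nu$.

**Theorem 4.1.** For $0<\varepsilon\le1/2$,
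$$
K_{\rm all}(d,\varepsilon)\le C\min\Big\{\frac{d}{\varepsilon^4}\log^4\Big(\frac{2d}{\varepsilon}\Big),\ \frac{d^{3/2}}{\varepsilon^2}\log^{1/2}\Big(\frac{2d}{\varepsilon}\Big)\Big\}.
$$

The proof repeatedly discards a fixed fraction of the data by partial coloring, as in Reis & Rothvoss (2020) and Lau et al. (2025). It bounds the error of each round by covering numbers, in the tradition of Bourgain et al. (1989) and Rudelson (1999). Scoring each term by its mean at a random point follows Jambulapati et al. (2023).

The additional difficulty is that the gradient of a reweighted term can be nearly discontinuous, and the sum loses its smoothness after the first round. We handle this by working with difference quotients whose step equals the current error scale. A Cauchy–Schwarz inequality for averaged Hessians then shows that the resulting Gaussian process is Hölder continuous of order $1/2$. This exponent is the source of the factor $d^{3/2}$.

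### 4.1. Tightness of the bounds

Neither term in Theorem 4.1 appears in the quadratic case, so one might suspect that both come from the method of proof. In fact both are necessary.

**Theorem 4.2.** For every $A>0$ and $d^{-A}\le\varepsilon\le1/2$,
$$
K_{\rm all}(d,\varepsilon)\ge c_A\min\big(d/\varepsilon^4,\ d^{3/2}/\varepsilon^2\big).
$$

The size therefore grows like $\varepsilon^{-4}$ until $\varepsilon$ reaches $d^{-1/4}$, where it is about $d^2$, and like $\varepsilon^{-2}$ afterwards.

In the model that proves the theorem, the observations form groups, and each group has its own gate coordinate. Opening one gate exposes sharp bends in the terms of that group, which reveal any deleted observations. Opening many gates rounds the bends off, so the total remains smooth. A single $\nu$ cannot give much mass to every gate, whereas the supremum in (2) examines each gate in turn.

**Remark 4.3.** The lower bounds need some restriction on $\varepsilon$. When $d=1$, Carathéodory's theorem gives $O(1/\varepsilon)$ nonzero weights that reproduce $\mathcal L'$ on a grid of spacing $\varepsilon R$. Monotonicity of $\mathcal L_w'$ then gives $K_{\rm all}(1,\varepsilon)=O(1/\varepsilon)$.

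## 5. Applications

We now turn the Fisher distance bounds into Wasserstein bounds. By Theorem 4.1 of Huggins et al. (2018), these control the errors in posterior means, standard deviations and covariances.

### 5.1. Coresets that do not depend on the prior

A coreset may be reused under many priors, for example in a sensitivity analysis. Call a prior *$\alpha$-admissible* if its density is proportional to $e^{-U_0}1_\Theta$, where $U_0\in C^2(\mathbb R^d)$ and $U_0-\mathcal L$ is $\alpha$-strongly convex. The curvature may come from the likelihood, and the prior need not be log-concave.

**Proposition 5.1.** For an $L$-regular model, any weights $w$, and $p\in\{1,2\}$,
$$
\sup\ \alpha\,\mathcal W_p(\Pi_w,\Pi)=\max_{\theta\in\Theta}|\nabla\mathcal L_w(\theta)-\nabla\mathcal L(\theta)|,
$$
where the supremum is over all $\alpha>0$ and all $\alpha$-admissible priors.

Hence $K_{\rm all}(d,\varepsilon)$ is exactly the worst-case size of a coreset that satisfies
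$$
\mathcal W_p(\Pi_w,\Pi)\le\varepsilon LR/\alpha \tag{3}
$$
for all admissible priors. The bound (3) has no factor $B_p$, and it does not assume that the coreset posterior is strongly log-concave. In the usual regime, $L/\alpha$ is bounded and $R$ is of order $(d/\alpha)^{1/2}$. An error of $\delta\alpha^{-1/2}$ is then achieved with about $d^{5/2}/\delta^2$ points.

### 5.2. Coresets for a single posterior

For one fixed prior, the factor $d^{1/2}$, the logarithms and the restriction to a ball can all be removed. Recall that the Poincaré constant of $\Pi$ is the least $\tau^2$ such that $\operatorname{var}_\Pi(\varphi)\le\tau^2\int|\nabla\varphi|^2d\Pi$ for all locally Lipschitz $\varphi$. It is finite for every log-concave $\Pi$, and it is at most $1/\alpha$ if $\Pi$ is $\alpha$-strongly log-concave.

**Theorem 5.2.** Consider $L$-regular models whose prior has a positive, twice continuously differentiable, log-concave density on $\mathbb R^d$, and for which every $\Pi_w$ is proper. Let $\tau^2$ be the Poincaré constant of $\Pi$, and let $\kappa=L\tau^2$.

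(A) For $0<\delta\le1$, there are weights with $\|w\|_0\le C(d+\kappa^2d^2/\delta^2)$ such that
$$
\mathcal W_2(\Pi_w,\Pi)\le\tau\delta,\qquad d_{\rm TV}(\Pi_w,\Pi)\le\delta .
$$

(B) For every $A>0$ and $d^{-A}\le\delta\le c_A$, there is such a model with $\Pi=N(0,I_d)$ and $\kappa=\tau=1$ for which every $w$ with $\|w\|_0\le c_Ad^2/\delta^2$ has
$$
\mathcal W_1(\Pi_w,\Pi)>\delta,\qquad d_{\rm TV}(\Pi_w,\Pi)>\delta .
$$

**Remark 5.3.** Part (A) requires no strong convexity. This matters for models such as logistic regression, where the global strong convexity constant does not grow with $n$. For such models one typically expects $L=O(n)$ and $\tau^2=O(1/n)$, so that $\kappa$ stays bounded.

## 6. Discussion

For concave log-likelihood terms with a smooth sum, the weighting measure can be eliminated from the coreset guarantee. Up to logarithms, the price is a factor $\min(\varepsilon^{-2},d^{1/2})$ in size.

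Several questions remain open. Our bounds on $K_{\rm one}$ and $K_{\rm all}$ match only up to logarithmic factors. Theorem 4.1 is an existence result, since the seminorm used in each round involves a nonconvex maximization, and we do not know an efficient algorithm that attains it. The priors that approach the supremum in Proposition 5.1 are highly concentrated, so narrower families of priors may admit smaller coresets. Finally, the terms in Theorem 4.2 are not ridge functions, and the worst case over generalized linear models may be smaller.

## Appendix A. Auxiliary results

Let $G\sim N(0,I_d)$, and let $g_1,g_2,\dots$ be independent standard normal variables. We use the following published results. For (F2), see Ledoux & Talagrand (1991).

**(F1) Partial coloring** (Rothvoss, 2017). There is $c_0>0$ with the following property. Let $N\ge1/c_0$, and let $H\subset\mathbb R^N$ be a subspace of codimension at most $c_0N$. Then every closed symmetric convex subset of $H$ with standard Gaussian measure at least $1/2$ in $H$ contains a point of $[-1,1]^N$ with at least $c_0N$ coordinates equal to $\pm1$.

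**(F2) Covering inequalities.** Dudley's inequality states that a continuous centered Gaussian process that vanishes at some index satisfies $E\sup|X|\le C\int_0^\infty\{\log\mathcal N(\lambda)\}^{1/2}d\lambda$, where $\mathcal N$ is the covering number in its $L^2$ metric. The dual Sudakov inequality states that, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball can be covered by $\exp\{C(E\|G\|_*)^2/\lambda^2\}$ balls of $\|\cdot\|_*$-radius $\lambda$.

**(F3) Bonami's inequality** (O'Donnell, 2014, Ch. 9). A polynomial $X$ of degree at most $k$ in independent uniform signs satisfies $EX^4\le9^k(EX^2)^2$. By Hölder's inequality, $E|X|\ge3^{-k}(EX^2)^{1/2}$.

For the upper bounds, translate so that $\theta_0=0$, and put
$$
f_j(x)=\mathcal L_j(0)+x^\top\nabla\mathcal L_j(0)-\mathcal L_j(x),\qquad F_w=\sum_jw_jf_j,\qquad F=\sum_jf_j .
$$
Each $f_j$ is convex and nonnegative, and vanishes at $0$. Also, $\nabla F$ is $L$-Lipschitz and $F(x)\le L|x|^2/2$.

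Given scores $s_j\ge0$ with sum $S$, call $w\ge0$ *balanced* if
$$
\sum_j(w_j-1)\nabla\mathcal L_j(0)=0,\qquad\sum_jw_js_j=S .
$$
The vector of ones is balanced. Every balanced $w$ satisfies $\nabla\mathcal L-\nabla\mathcal L_w=\nabla F_w-\nabla F$.

**Lemma A.1.** There are absolute constants $C_0\ge4$ and $c_1\in(0,1)$ with the following property. Let $w$ be balanced, with $N=\|w\|_0\ge C_0d$. Let $J$ consist of the $\lceil N/2\rceil$ indices in its support with the smallest $w_js_j$, so that $w_js_j\le2S/N$ on $J$. Then, for any seminorm $[\cdot]$ on the span of the $f_j$, there is a balanced $w'$ with
$$
\|w'\|_0\le(1-c_1)N,\qquad[F_{w'}-F_w]\le2E\Big[\sum_{j\in J}g_jw_jf_j\Big].
$$

*Proof.* Let $H$ be the space of $\xi\in\mathbb R^J$ with $\sum\xi_jw_j\nabla\mathcal L_j(0)=0$ and $\sum\xi_jw_js_j=0$. Its codimension is at most $d+1$. By Jensen's inequality, projecting $(g_j)$ onto $H$ does not increase the expected seminorm. By Markov's inequality, the set of $\xi\in H$ with $[\sum\xi_jw_jf_j]\le2E[\sum g_jw_jf_j]$ therefore has Gaussian measure at least $1/2$.

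Take the point $\xi$ given by (F1). After replacing $\xi$ by $-\xi$ if necessary, at least $c_0|J|/2$ of its coordinates equal $-1$. Set $w'_j=(1+\xi_j)w_j$ on $J$ and $w'_j=w_j$ elsewhere. ∎

**Lemma A.2.** For any probability measure $\nu$ with finite second moment and any $K\ge C_0d$, there is $w$ with $\|w\|_0\le K$ and
$$
d_{2,\nu}(\Pi_w,\Pi)\le CK^{-1/2}\sum_j\|\nabla f_j\|_{L^2(\nu)} .
$$

*Proof.* Take $[f]=\|\nabla f\|_{L^2(\nu)}$ and $s_j=[f_j]$. Starting from the vector of ones, apply Lemma A.1 until at most $K$ weights remain. The seminorm comes from an inner product, so a round that starts with $N$ weights adds an error of at most $2\{\sum_J(w_js_j)^2\}^{1/2}\le4SN^{-1/2}$. The values of $N$ exceed $K$ and decrease geometrically, so the errors sum to at most $CSK^{-1/2}$. ∎

**Lemma A.3.** Let $\mathcal T=\{1,1/2,1/4,\dots,t_0\}$ and $\sigma>0$. Consider at most $N$ differentiable convex functions $f_j\ge0$ with $f_j(0)=0$ and
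$$
\sum_{t\in\mathcal T}t^{-2}Ef_j(tG)\le\sigma .
$$
Put $\mu_j(x)=\{\sigma x^\top\nabla f_j(x)\}^{1/2}+\sigma t_0$ and $\ell=\log(2N)$. Then there is a seminorm with $\|z\|_*\le C|z|$ such that
$$
|z^\top\nabla f_j(x)|\le\mu_j(x)\|z\|_*,\qquad\mu_j(x)\le C\sigma\qquad(|x|\le2;\ z\in\mathbb R^d). \tag{A.1}
$$
Moreover, let $\mathcal H(\lambda)$ be the logarithm of the number of $\|\cdot\|_*$-balls of radius $\lambda$ needed to cover $\{|x|\le2\}$. Then
$$
\int_0^\infty\{\mathcal H(\lambda)/\lambda\}^{1/2}d\lambda\le C(d\ell)^{1/4},\qquad\int_0^\infty\mathcal H(\lambda)^{1/2}d\lambda\le C\ell^{1/2}\log(2d). \tag{A.2}
$$

*Proof.* Fix $j$ and $|x|\le2$. Write $V=\nabla f_j(x)$, $e=x^\top V\ge0$ and $\mu=\mu_j(x)$. Convexity and nonnegativity give
$$
f_j(z)\ge(z^\top V-e)_+\qquad(z\in\mathbb R^d). \tag{A.3}
$$
Since $e\le2|V|$, it follows that $\sigma\ge Ef_j(G)\ge|V|\,E(g_1-2)_+$. Thus $e\le C\sigma$ and $t_0\le\mu/\sigma\le C$.

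We may therefore choose $t\in\mathcal T$ with $t\le\mu/\sigma\le Ct$. Then $e\le\mu^2/\sigma\le Ct\mu$ and $t\mu\ge\sigma t^2$. Applying (A.3) at $\pm tz$ gives
$$
\frac{|z^\top V|}{\mu}\le\frac{e+f_j(tz)+f_j(-tz)}{t\mu}\le C+\frac1\sigma\sum_{t'\in\mathcal T}\frac{f_j(t'z)+f_j(-t'z)}{t'^2}.
$$
The right side does not depend on $x$. Hence the seminorm $M_j(z)=\sup_{|x|\le2}|z^\top\nabla f_j(x)|/\mu_j(x)$ satisfies $EM_j(G)\le C$. Since $M_j(G)\ge|G^\top V|/\mu$, this also gives $|V|\le C\mu$, so $M_j$ is $C$-Lipschitz.

Put $\|z\|_*=\max_jM_j(z)$. Then (A.1) holds. Gaussian concentration and a union bound give $E\|G\|_*\le C\ell^{1/2}$, so $\mathcal H(\lambda)\le C\ell/\lambda^2$ by (F2). At $\lambda_0=(\ell/d)^{1/2}$ this bound is $Cd$. For $\lambda<\lambda_0$, a volume comparison covers each ball of radius $\lambda_0$ by $(3\lambda_0/\lambda)^d$ balls of radius $\lambda$, so $\mathcal H(\lambda)\le Cd\log(3\lambda_0/\lambda)$. Finally, $\mathcal H(\lambda)=0$ for $\lambda\ge C$. Splitting both integrals at $\lambda_0$ gives (A.2). ∎

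## Appendix B. Proof of Theorem 3.1

(A) Rescale so that $L=R=1$. Take $t_0=2^{-\lceil\log_2d\rceil}\le1/d$, and define
$$
s_j=\sum_{t\in\mathcal T}t^{-2}Ef_j(tG),\qquad\text{so that}\qquad S\le|\mathcal T|\,d/2 . \tag{B.1}
$$
Here $|\mathcal T|\le C\log(2d)$. If $s_j=0$, then $f_j=0$. Otherwise, Lemma A.3 applied to the single function $f_j$ with $\sigma=s_j$ gives
$$
|\nabla f_j(x)|\le C\{s_jx^\top\nabla f_j(x)\}^{1/2}+Cs_j/d\qquad(x\in\Theta).
$$
Since $x^\top\nabla F(x)\le1$ on $\Theta$, the Cauchy–Schwarz inequality yields
$$
\sum_j\|\nabla f_j\|_{L^2(\nu)}\le C(S^{1/2}+S/d)\le C\{d\log(2d)\}^{1/2}.
$$
Lemma A.2 now gives the claim.

(B) We first describe a design that all three lower bounds use. Fix positive integers $k$, $q$ and $m\le q^k$, and a set $\mathcal J\subset\mathbb Z_q^k$ of size $m$. Let $z=(z^0,\dots,z^k)$ consist of $k+1$ blocks, each indexed by $\mathbb Z_q$. With the convention $b_0=0$, put
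$$
\zeta_{ab}(z)=\sum_{l=0}^kz^l_{a+b_l},\qquad\chi_{ab}(z)=\prod_{l=0}^kz^l_{a+b_l}\qquad(a\in\mathbb Z_q;\ b\in\mathcal J).
$$
The $qm$ monomials $\chi_{ab}$ are distinct, and each coordinate occurs in exactly $m$ of them. Hence
$$
\sum_{a,b}\zeta_{ab}(z)^2\le(k+1)m|z|^2. \tag{B.2}
$$

Let $\Psi(s)=(5/4+s^2)^{1/2}$, $\psi=\Psi'$ and $\beta=(2k+2)^{-1/2}$. For a function $h$ of $\varsigma\in\{\pm1\}^{(k+1)q}$, define
$$
\mathcal Ph(\varsigma)=E\{\epsilon_0\cdots\epsilon_k\,h(\epsilon_0\varsigma^0,\dots,\epsilon_k\varsigma^k)\},
$$
where the $\epsilon_l$ are independent uniform signs. The operator $\mathcal P$ is a contraction in both $L^2$ and $L^\infty$ of the cube, and
$$
\mathcal P\{\psi(t+\beta\zeta_{ab})\}=\Gamma(t)\chi_{ab},\qquad\Gamma(t)=E\Big\{\epsilon_0\cdots\epsilon_k\,\psi\Big(t+\beta\sum_l\epsilon_l\Big)\Big\}. \tag{B.3}
$$
The function $\Gamma$ is real analytic, and it is a multiple of a $(k+1)$th finite difference of $\psi$. If it vanished identically, $\psi$ would agree with a polynomial on an infinite arithmetic progression. This is impossible, because $\psi$ is bounded and strictly increasing. We fix $t\in[0,1/2]$, depending only on $k$, with $\Gamma=\Gamma(t)\ne0$.

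Now take $k=\lceil2A\rceil$ and $q=\lfloor d/(k+1)\rfloor$, and leave any remaining coordinates unused. Let $\Theta$ be the unit ball, and set
$$
\mathcal L_{ab}(z)=-(qm)^{-1}\Psi\{t+q^{1/2}\zeta_{ab}(z)\}.
$$
Since $0\le\Psi''\le1$, the model is $(k+1)$-regular by (B.2). Let $\nu$ be the law of $\beta q^{-1/2}\varsigma$ for uniform $\varsigma$; it is supported in $\Theta$. At these points, the $z^0_a$-derivative of $\mathcal L-\mathcal L_w$ is
$$
q^{-1/2}m^{-1}\sum_b(w_{ab}-1)\,\psi\{t+\beta\zeta_{ab}(\varsigma)\}.
$$
If $\|w\|_0\le qm/2$, then (B.3) and the orthonormality of the monomials give
$$
d_{2,\nu}(\Pi_w,\Pi)^2\ge\frac{\Gamma^2}{qm^2}\sum_{a,b}(w_{ab}-1)^2\ge\frac{\Gamma^2}{2m}.
$$
Choose $m=\min(\lfloor c_k/\varepsilon^2\rfloor,q^k)$, with $c_k$ small enough that the right side exceeds $\varepsilon^2(k+1)^2$. Since $\varepsilon^{-2}\le d^k$, we obtain $K_{\rm one}\ge qm/2\ge c_Ad/\varepsilon^2$, provided that $q,m\ge1$.

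If $q=0$ or $m=0$, then $\varepsilon$ is bounded below by a constant depending only on $A$. In that case take $\mathcal L_j=-\theta_j^2/2$ $(j=1,\dots,d)$, and let $\nu$ be uniform on the unit sphere. Then $d_{2,\nu}^2\ge1-\|w\|_0/d$, so
$$
K_{\rm all}(d,\varepsilon)\ge K_{\rm one}(d,\varepsilon)\ge3d/4\qquad(\varepsilon\le1/2), \tag{B.4}
$$
which suffices. ∎

## Appendix C. Proof of Theorem 4.1

Rescale so that $L=R=1$. We prove the two bounds in parallel, using the scores (B.1) with two choices of $\mathcal T$:

(i) $t_0=1$, with $\eta(N)=\{d^3\log(2N)/N^2\}^{1/4}$;

(ii) $t_0=2^{-\lceil\log_2d\rceil}$, with $\eta(N)=\{d\log^3(2d)\log(2N)/N\}^{1/4}$.

**Lemma C.1.** In either case, let $w$ be balanced with $N=\|w\|_0\ge C_0d$, and put $h=\eta(N)$. Suppose that $\Lambda\ge1$, $r\in[1,2]$, and
$$
|\nabla F_w(x)-\nabla F(x)|\le\Lambda h\le1\qquad(|x|\le r).
$$
Then there is a balanced $w'$ with $\|w'\|_0\le(1-c_1)N$ and
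$$
|\nabla F_{w'}(x)-\nabla F(x)|\le(\Lambda+C_1\Lambda^{1/2})h\qquad(|x|\le r-h),
$$
where $C_1$ is an absolute constant.

*Proof.* We apply Lemma A.1 with the seminorm
$$
[f]=\sup\big\{|f(x+hu)-f(x)|/h:\ |x|\le r-h,\ |u|\le1\big\}.
$$
For $j\in J$, write $\tilde f_j=w_jf_j$. These functions satisfy the hypotheses of Lemma A.3 with $\sigma=|\mathcal T|d/N$. Let $\|\cdot\|_*$, $\mu_j$ and $\ell$ be as in that lemma. We claim that
$$
E\Big[\sum_{j\in J}g_j\tilde f_j\Big]\le C\Lambda^{1/2}h. \tag{C.1}
$$
We will use the following consequence of the hypothesis:
$$
|\nabla F_w(x)-\nabla F_w(y)|\le|x-y|+2\Lambda h\qquad(|x|,|y|\le r). \tag{C.2}
$$

*Case (i).* Put $a_j(x,u)=\{\tilde f_j(x+hu)-\tilde f_j(x)\}/h$. Let $|x|,|y|\le r-h$, $|u|,|v|\le1$ and $z=x-y$. Then
$$
a_j(x,u)-a_j(y,u)=u^\top H_jz,\qquad H_j=\int_0^1\!\!\int_0^1\nabla^2\tilde f_j(y+sz+s'hu)\,ds\,ds'\succeq0 .
$$
Integrating first in $s$ and using (A.1),
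$$
z^\top H_jz=\int_0^1z^\top\{\nabla\tilde f_j(x+s'hu)-\nabla\tilde f_j(y+s'hu)\}\,ds'\le C\sigma\|z\|_* .
$$
The terms outside $J$ are also convex. So, integrating first in $s'$ and using (C.2),
$$
\sum_{j\in J}u^\top H_ju\le\frac1h\int_0^1u^\top\{\nabla F_w(y+sz+hu)-\nabla F_w(y+sz)\}\,ds\le3\Lambda .
$$
Since $(u^\top H_jz)^2\le(u^\top H_ju)(z^\top H_jz)$, we obtain
$$
\sum_{j\in J}\{a_j(x,u)-a_j(y,u)\}^2\le C\Lambda\sigma\|x-y\|_* . \tag{C.3}
$$

To control changes in $u$, first take $y=0$ above. By (C.2), $\sum_Jx^\top H_jx\le|x|(|x|+2)\le8$. The Cauchy–Schwarz inequality then gives $\sum_J|u^\top H_jx|\le(24\Lambda)^{1/2}$. Also $a_j(0,u)\ge0$ and $\sum_Ja_j(0,u)\le F_w(hu)/h\le2$. Hence $\sum_J|a_j(x,u)|\le C\Lambda$ for all admissible $x$ and $u$. By (A.1), $|a_j(y,u)-a_j(y,v)|\le C\sigma\|u-v\|_*$. Combining the last two bounds,
$$
\sum_{j\in J}\{a_j(y,u)-a_j(y,v)\}^2\le C\Lambda\sigma\|u-v\|_* . \tag{C.4}
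$$

The process $\sum_Jg_ja_j(x,u)$ vanishes at $u=0$. By (C.3) and (C.4), its index set is covered by $\exp\{2\mathcal H(\lambda)\}$ sets of $L^2$-diameter at most $C(\Lambda\sigma\lambda)^{1/2}$. Dudley's inequality and the first integral in (A.2) bound the left side of (C.1) by $C(\Lambda\sigma)^{1/2}(d\ell)^{1/4}=C\Lambda^{1/2}h$.

*Case (ii).* For $|x|\le r$, we have $x^\top\nabla F_w(x)\le6$. Also $N\sigma t_0^2\le|\mathcal T|/d\le C$. Thus
$$
\sum_{j\in J}\mu_j(x)^2\le2\sigma\,x^\top\nabla F_w(x)+2N\sigma^2t_0^2\le C\sigma .
$$
Integrating (A.1) along the segment from $y$ to $x$ gives
$$
\sum_{j\in J}\{\tilde f_j(x)-\tilde f_j(y)\}^2\le C\sigma\|x-y\|_*^2\qquad(|x|,|y|\le r).
$$
Dudley's inequality and the second integral in (A.2) give
$$
E\sup_{|x|\le r}\Big|\sum_{j\in J}g_j\tilde f_j(x)\Big|\le C(\sigma\ell)^{1/2}\log(2d)\le Ch^2 .
$$
Since $[f]\le2\sup_{|x|\le r}|f(x)|/h$, this proves (C.1).

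*Conclusion.* Let $w'$ be given by Lemma A.1, and let $|x|\le r-h$ and $|u|=1$. Since $F_{w'}$ is convex,
$$
\begin{aligned}
u^\top\nabla F_{w'}(x)&\le\{F_{w'}(x+hu)-F_{w'}(x)\}/h\\
&\le\{F_w(x+hu)-F_w(x)\}/h+C\Lambda^{1/2}h\\
&\le\{F(x+hu)-F(x)\}/h+\Lambda h+C\Lambda^{1/2}h\\
&\le u^\top\nabla F(x)+h/2+\Lambda h+C\Lambda^{1/2}h .
\end{aligned}
$$
As $u$ is an arbitrary unit vector, the lemma follows. ∎

We now iterate the lemma. Fix an absolute constant $\Lambda\ge1$ such that $\Lambda+C_1\Lambda^{1/2}\le\gamma\Lambda$, where $\gamma=(1-c_1)^{-1/8}>1$. Choose $K\ge C_0d$ such that
$$
\gamma\Lambda\,\eta(K)\le\varepsilon,\qquad\eta(K)\le1-1/\gamma. \tag{C.5}
$$
Start from the vector of ones and the radius $r=2$, and apply Lemma C.1 as long as more than $K$ weights remain. Let $N_0>N_1>\cdots$ be the support sizes at the start of the rounds.

In both cases $N^{1/8}\eta(N)$ is decreasing for $N\ge4$. Hence $\gamma\eta(N_i)\le\eta(N_{i+1})\le\eta(K)$. The radius therefore shrinks by a total of at most $\eta(K)/(1-1/\gamma)\le1$. The initial error is zero. If the error before round $i$ is at most $\Lambda\eta(N_i)$, then the error after it is at most $\gamma\Lambda\eta(N_i)$, which implies the hypothesis of the next round. Thus the final weights have error at most $\gamma\Lambda\eta(K)\le\varepsilon$ on the unit ball.

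Condition (C.5) holds with $K=Cd^{3/2}\varepsilon^{-2}\log^{1/2}(2d/\varepsilon)$ in case (i), and with $K=Cd\,\varepsilon^{-4}\log^4(2d/\varepsilon)$ in case (ii). The theorem follows from (2). ∎

## Appendix D. Proof of Theorem 4.2

We use the design and the constants $\beta$, $t$ and $\Gamma$ from Appendix B, with $k=\lceil2A\rceil$. The parameter is $x=(y,v,z)\in\mathbb R^{(k+3)q}$, where $y,v\in\mathbb R^q$, and $\Theta$ is the unit ball.

Fix $\phi\in C^2(\mathbb R)$ with $0\le\phi''\le4$, $\phi=0$ on $(-\infty,0]$, and $\phi'=1$ on $[1/2,\infty)$. For $i=1,\dots,q$, $a\in\mathbb Z_q$ and $b\in\mathcal J$, put
$$
\rho_{iab}(x)=\Big[\frac{1+|y|^2}{q}+\{q^{-1/4}v_i+\zeta_{ab}(z)\}^2\Big]^{1/2},\qquad\mathcal L_{iab}(x)=-\frac{\phi\{y_i+\rho_{iab}(x)\}}{qm}.
$$
There are $n=q^2m$ terms. Each is concave and twice continuously differentiable, because $\rho_{iab}$ is the norm of a nonvanishing affine map and $\phi$ is convex and nondecreasing.

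*The sum is smooth.* Let $D$ denote differentiation along a unit vector $(\dot y,\dot v,\dot z)$, and put
$$
P_{iab}=|\dot y|^2/q+2q^{-1/2}\dot v_i^2+2\zeta_{ab}(\dot z)^2,\qquad\omega_i=\frac{q^{1/2}|y_i|}{(1+|y|^2)^{1/2}} .
$$
Dropping the subscripts on $\rho$ and $P$, we have $(D\rho)^2\le P$ and $0\le D^2\rho\le P/\rho$. Moreover, $\phi'(y_i+\rho)\le4(|y_i|+\rho)\le4(\omega_i+1)\rho$. Therefore
$$
D^2\{\phi(y_i+\rho)\}\le8\dot y_i^2+(12+4\omega_i)P .
$$
By (B.2), the average of $P$ over $(a,b)$ is at most $2q^{-1/2}\dot v_i^2+2(k+1)/q$. Since $\omega_i\le q^{1/2}$ and $\sum_i\omega_i\le q$,
$$
-D^2\mathcal L\le8+\sum_i(12+4\omega_i)\Big\{2q^{-1/2}\dot v_i^2+\frac{2(k+1)}{q}\Big\}\le40+32(k+1).
$$
So the model is $L$-regular with $L=32k+72$.

*Half of the terms are needed.* Suppose that $\|w\|_0\le n/2$. Then, for some $i$, at least $qm/2$ of the weights $w_{iab}$ vanish. Put $u_{ab}=w_{iab}-1$, and let $e_i$ be the $i$th basis vector. For a sign vector $\varsigma$, consider the point
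$$
y=e_i/2,\qquad v=tq^{-1/4}e_i,\qquad z=\beta q^{-1/2}\varsigma .
$$
Its squared norm is at most $1/4+1/4+1/2$, so it lies in $\Theta$. Only the terms with first index $i$ depend on $v_i$, and for these terms $\phi'=1$ at this point. Hence
$$
\partial_{v_i}(\mathcal L-\mathcal L_w)=\frac{q^{-1/4}}{qm}\sum_{a,b}u_{ab}\,\psi\{t+\beta\zeta_{ab}(\varsigma)\}.
$$
We apply $\mathcal P$ and use (B.3). We then maximize over $\varsigma^0$ and average over the other blocks. By (F3),
$$
\begin{aligned}
\max_\Theta|\nabla\mathcal L_w-\nabla\mathcal L|&\ge\frac{|\Gamma|q^{-1/4}}{qm}\sum_aE\Big|\sum_bu_{ab}\prod_{l=1}^k\varsigma^l_{a+b_l}\Big|\\
&\ge\frac{3^{-k}|\Gamma|q^{-1/4}}{qm}\sum_a\Big(\sum_bu_{ab}^2\Big)^{1/2}.
\end{aligned}
$$
Let $n_a\le m$ be the number of $b$ with $w_{iab}=0$. Then $(\sum_bu_{ab}^2)^{1/2}\ge n_a^{1/2}\ge n_am^{-1/2}$, and $\sum_an_a\ge qm/2$. Thus, for some $\gamma_k\in(0,1]$,
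$$
\max_\Theta|\nabla\mathcal L_w-\nabla\mathcal L|>\gamma_k\,q^{-1/4}m^{-1/2}L . \tag{D.1}
$$

*Choice of parameters.* Let $Q=\lfloor d/(k+3)\rfloor$ and $X=(\gamma_k/\varepsilon)^2$. If $Q=0$ or $X<1$, then $\varepsilon$ is bounded below in terms of $A$, and (B.4) gives the result.

Otherwise, for $q\le Q$, place $\lfloor Q/q\rfloor$ copies of the model on disjoint sets of coordinates. The combined model is still $L$-regular. If $q^{1/2}m\le X$, then by (D.1) any coreset with error at most $\varepsilon L$ keeps more than half of the terms of every copy. Hence
$$
K_{\rm all}(d,\varepsilon)\ge\lfloor Q/q\rfloor\,q^2m/2\ge Qqm/4 .
$$
If $X^2\le Q$, take $q=\lfloor X^2\rfloor$ and $m=1$. This gives $K_{\rm all}\ge QX^2/8\ge c_Ad/\varepsilon^4$.

If $X^2>Q$, take $q=Q$ and $m=\min(\lfloor XQ^{-1/2}\rfloor,Q^k)$. Since $X\le d^k\le C_kQ^k$, we have $m\ge c_kXQ^{-1/2}$. This gives $K_{\rm all}\ge c_Ad^{3/2}/\varepsilon^2$. ∎

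## Appendix E. Proof of Proposition 5.1

Since $\mathcal W_1\le\mathcal W_2$, it suffices to prove the upper bound for $p=2$ and the lower bound for $p=1$.

Theorem 5.2 of Huggins et al. (2018) states that $\mathcal W_2(\eta,\hat\eta)\le\alpha^{-1}d_{2,\eta}(\eta,\hat\eta)$ when both measures have $C^2$ potentials on $\mathbb R^d$ and the potential of $\hat\eta$ is $\alpha$-strongly convex. In both posteriors, replace the factor $1_\Theta$ by $\exp\{-s(|\theta-\theta_0|^2-R^2)_+^3\}$. Apply the theorem with the modified exact posterior as $\hat\eta$, and let $s\to\infty$. Every $\nabla\mathcal L_j$ is Lipschitz, so dominated convergence applies. It gives
$$
\alpha\mathcal W_2(\Pi_w,\Pi)\le d_{2,\Pi_w}(\Pi_w,\Pi)\le\max_\Theta|\nabla\mathcal L_w-\nabla\mathcal L| .
$$

For the lower bound, fix $\theta_1$ in the interior of $\Theta$. The prior with $U_0=\alpha|\theta-\theta_1|^2/2$ is $\alpha$-admissible. As $\alpha\to\infty$, integration by parts gives
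$$
\alpha\int(\theta-\theta_1)\,d\Pi_w=\int\nabla\mathcal L_w\,d\Pi_w+o(1)\to\nabla\mathcal L_w(\theta_1),
$$
because the boundary term is exponentially small and $\Pi_w$ concentrates at $\theta_1$. The same holds for $\Pi$ and $\mathcal L$. Since $\mathcal W_1$ is at least the distance between the means, $\liminf\alpha\mathcal W_1\ge|\nabla\mathcal L_w(\theta_1)-\nabla\mathcal L(\theta_1)|$. Taking the supremum over $\theta_1$ completes the proof. ∎

## Appendix F. Proof of Theorem 5.2

We use three further published results.

**(F4)** (Borell, 1974). If $\mu$ is log-concave and $B$ is a symmetric convex set with $\mu(B)\ge3/4$, then $1-\mu(tB)\le3^{-t/2}$ for $t\ge1$.

**(F5)** (Milman, 2009, §5). If two log-concave probability measures are within total variation distance $1/2$, then their Poincaré constants agree up to an absolute factor.

**(F6)** (Liu, 2020). If $\mu$ has Poincaré constant $\tau^2$ and $\eta\ll\mu$ is a probability measure, then $\mathcal W_2(\eta,\mu)^2\le2\tau^2\operatorname{var}_\mu(d\eta/d\mu)$.

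(A) Translate and rescale $\theta$ so that $\Pi$ has mean zero and $\tau=1$. Then $L=\kappa$, and $X\sim\Pi$ satisfies $E|X|^2\le d$. Define $f_j$ as in Appendix A.

*The Fisher distance.* Put $h_j(x)=Ef_j(x+G)+Ef_j(-x+G)$, which is even and convex. Since $f_j(x+G)\ge\{G^\top\nabla f_j(x)\}_+$, we have $|\nabla f_j|\le(2\pi)^{1/2}h_j$.

Let $a_j(t)=Eh_j(tX)$, so that $\sum_ja_j(t)\le\kappa d(t^2+1)$. By Markov's inequality, the set $\{x:h_j(tx)\le4a_j(t)\}$ has $\Pi$-measure at least $3/4$. So (F4) gives $\Pi\{h_j>4a_j(t)\}\le3^{-t/2}$ for $t\ge1$. Almost surely,
$$
h_j\le4a_j(1)+4\sum_{t=1}^\infty a_j(t+1)\,1\{h_j>4a_j(t)\},
$$
and therefore
$$
\sum_j\|\nabla f_j\|_{L^2(\Pi)}\le C\sum_{t=0}^\infty3^{-t/4}\sum_ja_j(t+1)\le C\kappa d .
$$
For any $K\ge C_0d$, Lemma A.2 provides $w$ with $\|w\|_0\le K$ and $\Delta:=d_{2,\Pi}(\Pi_w,\Pi)\le C\kappa dK^{-1/2}$. With $K$ as in the statement, we may assume that $\Delta\le c\delta$ for a small absolute constant $c$.

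*Total variation.* Let $\Pi^s$ be the posterior with weights $1+s(w_j-1)$, for $0\le s\le1$. These measures are log-concave, and they depend continuously on $s$ in total variation. Write $d_H$ for the $L^2$ distance between square roots of densities.

Suppose that $d_{\rm TV}(\Pi^s,\Pi)\le1/2$. By (F5), $\Pi^s$ has Poincaré constant at most $C$. As in the appendix of Huggins et al. (2018), it follows that
$$
d_{\rm TV}(\Pi^s,\Pi)^2\le d_H(\Pi^s,\Pi)^2\le2\operatorname{var}_{\Pi^s}\{(d\Pi/d\Pi^s)^{1/2}\}\le C\Delta^2 .
$$
The right side is less than $1/4$, so by continuity the distance never reaches $1/2$. Thus $d_{\rm TV}(\Pi_w,\Pi)\le d_H(\Pi_w,\Pi)\le C\Delta\le\delta$, and $\Pi_w$ has Poincaré constant at most $C$.

*Wasserstein distance.* Let $\mu=(\Pi+\Pi_w)/2$, and let $\varphi$ have means $m_1$ and $m_2$ under $\Pi$ and $\Pi_w$. Integrate the inequality $(m_1-m_2)^2\le2(\varphi-m_1)^2+2(\varphi-m_2)^2$ against $\min(\Pi,\Pi_w)$, which has mass at least $1/2$. This gives
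$$
(m_1-m_2)^2\le4\{\operatorname{var}_\Pi(\varphi)+\operatorname{var}_{\Pi_w}(\varphi)\}.
$$
By the law of total variance, $\mu$ has Poincaré constant at most $C$. Both $d\Pi/d\mu$ and $d\Pi_w/d\mu$ have $\mu$-variance at most $d_H(\Pi_w,\Pi)^2$. By (F6) and the triangle inequality, $\mathcal W_2(\Pi_w,\Pi)\le C\Delta\le\delta$.

(B) Use the design from Appendix B with $k=\lceil2A\rceil+1$ and $q=\lfloor d/(k+1)\rfloor$. If $c_A$ is small enough, the condition $d^{-A}\le c_A$ forces $q\ge1$. With the sine applied coordinatewise, put
$$
\mathcal L_{ab}(\theta)=-\frac1{4m}\Big\{\frac{\chi_{ab}(\sin z)}{k+1}+\frac12\sum_{l=0}^k(z^l_{a+b_l})^2\Big\},
$$
where $z$ consists of the first $(k+1)q$ coordinates of $\theta$. The Hessian of $\chi_{ab}(\sin z)$ has norm at most $k+1$. Hence each term is concave, and $-\nabla^2\mathcal L\preceq I_d/2$. Take the prior with the strongly convex potential $|\theta|^2/2+\mathcal L(\theta)$. Then $\Pi=N(0,I_d)$, every $\Pi_w$ is proper, and we may take $L=1$.

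Suppose that $\|w\|_0\le qm/2$. Put
$$
u_{ab}=\frac{1-w_{ab}}{4m(k+1)},\qquad P=\sum_{a,b}u_{ab}\chi_{ab},\qquad s=\Big(\sum_{a,b}u_{ab}^2\Big)^{1/2}\ge c_k(q/m)^{1/2}.
$$
Define $Z=P(\sin z)$ and $Y=\{s^2+\sum_I(\partial_IP)(\sin z)^2\}^{1/2}$, where $I$ runs over all sets of coordinates, including the empty set. Then $|Z|\le Y$ and $|\nabla Z|\le Y$. Since $P$ is multilinear of degree $k+1$, we also have $|\nabla Y|\le(k+1)^{1/2}Y$. So $\varphi=Z/Y$ and $\varphi^2$ are bounded by one and are $C_k$-Lipschitz.

Under $\Pi$, orthogonality of the monomials gives $EY^2\le(1+2^{k+1})s^2$. Conditioning on the absolute values of the sines, and using (F3) and Jensen's inequality, gives $E|Z|\ge c_ks$. By the Cauchy–Schwarz inequality,
$$
\Pi(\varphi^2)\ge(E|Z|)^2/EY^2\ge c_k .
$$

Under the reflection $z^0\mapsto-z^0$, the function $Z$ is odd and $Y$ is even. The density of $\Pi_w$ is $e^Z$ times an even function. Hence $\Pi(\varphi)=0$ and
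$$
\Pi_w(\varphi)=\Pi_w(\varphi\tanh Z)\ge\tanh(s)\,\Pi_w(\varphi^2),
$$
where we used $|Z|\ge s|\varphi|$ and the concavity of $\tanh$ on $[0,\infty)$.

Let $\Delta'$ be the smaller of $\mathcal W_1(\Pi_w,\Pi)$ and $d_{\rm TV}(\Pi_w,\Pi)$. The last two displays give $C_k\Delta'\ge\tanh(s)(c_k-C_k\Delta')$. So, for some $\gamma_k'>0$,
$$
\Delta'\ge\gamma_k'\min\{1,(q/m)^{1/2}\}.
$$
For $\delta\le\gamma_k'/2$, choose $m=\min\{\lfloor\gamma_k'^2q/(4\delta^2)\rfloor,q^k\}$. Then $\Delta'\ge2\delta$. Since $q/\delta^2\le qd^{2A}\le C_kq^k$, we have $qm/2\ge c_Ad^2/\delta^2$, as required. ∎
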